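# Behavioral Portfolio Selection When Updating the Reference Point Is a Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous-time portfolio selection under cumulative prospect theory when the investor also decides when to reset her reference point, a problem left open by Jin and Zhou (2008). Each reset has a fixed cost, losses between resets are limited, and the investor commits to her plan from one reset to the next. The market has general Itô coefficients and may be incomplete.

The key result is that the least expected market time needed to produce a given distribution of gains and losses with positive mean is the Kelly growth rate of that distribution. Only a leveraged position in the growth-optimal portfolio attains it. Consequently, as the market's expected logarithmic growth becomes large, the optimal value per unit of that growth converges, uniformly over markets, to a constant that does not depend on the market. When the constant is positive and finite, every asymptotically optimal policy is close to growth-optimal in mean square.

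For regular utility functions that are concave in the logarithmic return, we give an exact criterion for finiteness and find the optimal distribution up to five numbers. It has at most two loss levels and is implemented by a trailing stop. For power utility of money the constant is infinite. In that case we find the exponential growth rate of the value, assuming a deterministic market price of risk, a power-like distortion and a sufficiently high cost.

## 1 Introduction

Cumulative prospect theory (CPT) [Tversky and Kahneman (1992)] is the leading descriptive alternative to expected utility. It has three ingredients:

- a *reference point*, from which gains and losses are measured;
- an S-shaped utility function;
- a nonlinear *distortion* of probabilities.

Jin and Zhou (2008) brought all three into continuous-time portfolio selection. In a complete market, their optimal terminal wealth resembles a pair of binary options: a gain in good states and a fixed loss in bad ones. Their reference point is given from outside. In their Remark 2.2 they observe that making its updating part of the decision would produce a different model, which they leave open.

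The question bears directly on the use of CPT in finance. Benartzi and Thaler (1995) explain the equity premium by the frequency with which investors evaluate their accounts, and Imas (2016) finds experimentally that realizing an outcome changes later risk taking. An investor has considerable control over both.

Earlier work falls into three groups.

- The reference point may follow a prescribed rule or calendar, as in Berkelaar, Kouwenberg and Post (2004), Strub and Li (2020), and Tse and Zheng (2023).
- In models of realization utility, such as Barberis and Xiong (2012), Ingersoll and Jin (2013), and He and Yang (2019), the investor chooses when to sell. Probabilities are not distorted there, and the position is not rebalanced between sales.
- Xu and Zhou (2013), Henderson, Hobson and Tse (2018), and Hu and Zhou (2026) study stopping under distorted probabilities, but for a given asset or gamble.

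To our knowledge, the joint choice of a dynamic portfolio and of repeated resets has not been solved in the presence of distortions. The quantile method does not apply as it stands, because it needs the law of the pricing kernel at the evaluation date. That law is now chosen by the investor, and in an incomplete market the kernel is not even unique.

Our approach is to price a distribution in *time* rather than in money. Time is measured by the market clock $\frac12\int|\theta|^2dt$, where $\theta$ is the market price of risk. The main contributions are as follows.

1. We find the time price of every distribution with positive mean that respects the loss limit. It is the same in all Itô markets, and only the growth-optimal portfolio attains it.
2. We determine the value of the behavioral problem to first order in the expected length of the market clock, uniformly over markets.
3. For regular utility functions that are concave in the logarithmic return, we decide when the value grows linearly and describe the optimal distribution.
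4. In that class we show that the function $p\log(1/p)$ separates distortions under which losses are always taken from those under which a sufficiently loss-averse investor takes none. The second half needs a mild lower bound on the distortions.

Several ideas are borrowed. That the growth-optimal portfolio reaches a fixed *level* fastest goes back to Breiman (1961), Heath et al. (1987), and Kardaras and Platen (2010). Our first theorem extends this from levels to distributions. The functional that appears is the growth rate of Kelly (1956), and its entropy dual is familiar from Honda and Takemura (2010). Morris and Strack (2019) use Skorokhod embedding to convert the expected duration of a Brownian experiment into an entropy cost. We also use the concave envelope technique of Xia and Zhou (2016) and Xu (2016), and the corner-point idea of Jin and Zhou (2008) and Zhang, Jin and Zhou (2011).

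Section 2 sets up the model and Section 3 states the main results, which are proved in Sections 4–8. Section 9 treats power utility functions. Section 10 discusses risky allocations, and Section 11 concludes. Two technical lemmas are in the appendix.

## 2 The Model

Let $(\Omega,\mathcal F,P,\{\mathcal F_t\}_{t\ge0})$ satisfy the usual conditions and carry a multidimensional $\{\mathcal F_t\}$-Brownian motion $W$. The filtration may be larger than that of $W$. All amounts are discounted by the bank account. The stocks have progressively measurable excess return vector $B(t)$ and volatility matrix $\sigma(t)$, of any rank. A prime denotes transposition, and $T>0$ is the horizon.

**Assumption 2.1.** There is a progressively measurable $\theta$ such that $\sigma(t)\theta(t)=B(t)$ and $\theta(t)$ lies in the range of $\sigma(t)'$. The *market clock*
$$A(t):=\frac12\int_0^t|\theta(s)|^2ds$$
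is finite for every $t$, with $A(\infty)=\infty$ a.s. and $\bar A:=EA(T)<\infty$.

The condition $A(\infty)=\infty$ is harmless for a problem on $[0,T]$, since the market can be redefined after $T$. Put
$$\rho(t):=\exp\Big\{-\int_0^t\theta'dW-A(t)\Big\}.$$
Then $1/\rho$ is the wealth of the *growth-optimal portfolio*, and $\bar A$ is its expected logarithmic growth up to $T$. We describe a portfolio $\pi$ by its exposure $h=\sigma'\pi$, assumed locally square integrable a.s.

Fix a loss limit $L\in(0,\infty)$. An *account* is opened at a finite stopping time $\tau$, when the reference point is set to current wealth. It is closed at a finite stopping time $\tau'\ge\tau$. Its running gain must satisfy
$$x(t):=\int_\tau^t h'(\theta\,ds+dW)\ \ge\ -L,\qquad \tau\le t\le\tau'.$$

A *prospect* is a probability law on $[-L,\infty)$. The prospect of an account is the law of $x(\tau')$ given $\mathcal F_\tau$. Its *duration* is $E[A(\tau')-A(\tau)\mid\mathcal F_\tau]$. If $|\theta|$ is constant, this is $|\theta|^2/2$ times the expected life of the account.

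**Assumption 2.2.** The functions $u_\pm:\mathbb R_+\to\mathbb R_+$ are continuous, strictly increasing and concave, with $u_\pm(0)=0$. The distortions $T_\pm$ are continuous, strictly increasing maps of $[0,1]$ onto itself.

Both assumptions are in force throughout. If $X$ has law $\mu$, set
$$V(\mu)=V(X):=V_+(X^+)-V_-(X^-),\qquad V_\pm(Z):=\int_0^\infty T_\pm\big(P\{u_\pm(Z)>y\}\big)\,dy.$$
Equivalently, $V_\pm(Z)=\int_0^1u_\pm(\zeta(p))\,dT_\pm(p)$, where $\zeta$ is the decreasing rearrangement of $Z$.

A *policy* is a sequence of accounts over consecutive intervals $[\tau_{n-1},\tau_n]$, where $0=\tau_0\le\tau_1\le\dots\le T$. We require that $N:=\min\{n:\tau_n=T\}$ have finite mean. Let $\mu_n$ be the prospect of the $n$-th account, and let $c\ge0$ be the cost, in units of value, of one reset. The problem is
$$\text{Maximize}\quad J:=E\Big[\sum_{n=1}^N V(\mu_n)-c(N-1)\Big]\quad\text{over all policies.}\tag{2.1}$$
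Its supremum is denoted by $v$.

**Remark 2.1.** If $N=1$ is imposed and the market is complete, (2.1) is the Jin–Zhou problem started at the reference point, with the loss limit of Zhang, Jin and Zhou (2011). As in those papers, the investor evaluates an account when she opens it, and carries out her plan for that account.

**Remark 2.2.** If $L<1$, one may measure $x$ and $h$ as fractions of the wealth at the last reset. The results then apply unchanged to an investor who evaluates percentage returns.

## 3 Main Results

For a prospect $\mu$, define its *Kelly growth rate* by
$$K(\mu):=\max_{0\le l\le1/L}\int\log(1+lx)\,\mu(dx)\tag{3.1}$$
if $b(\mu):=\int\log(1+x^+/L)\,\mu(dx)$ is finite, and by $K(\mu):=\infty$ otherwise.

By Lemma A.1, $K(\mu)=0$ exactly when $\mu$ has nonpositive mean. In that case we put $\lambda(\mu):=0$. If $0<K(\mu)<\infty$, then (3.1) has a unique maximizer $\lambda(\mu)>0$, and we call $m:=1/\lambda(\mu)\ge L$ the *stake* of $\mu$.

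**Theorem 3.1.**

(i) *If an account has finite duration and prospect $\mu$, then $K(\mu)<\infty$ and, with $\lambda=\lambda(\mu)$,*
$$E[A(\tau')-A(\tau)\mid\mathcal F_\tau]\ \ge\ K(\mu)+\frac12E\Big[\int_\tau^{\tau'}\Big|\theta-\frac{\lambda h}{1+\lambda x}\Big|^2dt\ \Big|\ \mathcal F_\tau\Big].\tag{3.2}$$

(ii) *Let $0<K(\mu)<\infty$, and let $m$ be the stake of $\mu$. At any finite stopping time $\tau$ one can open an account with prospect $\mu$ and duration $K(\mu)$. Every such account satisfies*
$$x(t)=m\Big(\frac{\rho(\tau)}{\rho(t)}-1\Big),\qquad\tau\le t\le\tau'.\tag{3.3}$$

Formula (3.3) says that the investor borrows $m$ and puts it in the growth-optimal portfolio. The shape of the distribution comes entirely from the closing rule. The account constructed in Section 4 closes at a *trailing stop*, a level that rises with the running maximum of the gain. We call it the *efficient account* for $\mu$. It is not subject to the deadline $T$; the next theorem takes the deadline into account.

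Define two constants that do not involve the market:
$$\gamma^*:=\sup_{0<K(\mu)<\infty}\frac{(V(\mu)-c)^+}{K(\mu)},\qquad c_0:=\sup\{V(\mu):\mu\text{ has nonpositive mean}\}.$$
Sure gains show that $\gamma^*>0$ if and only if $c<u_+(\infty)$. When $0<\gamma^*<\infty$, a prospect attaining $\gamma^*$ is called *optimal*. To *repeat* $\mu$ means to open its efficient account again and again, and to close whichever account is open at $T$.

**Theorem 3.2.**

(i) *For every $\gamma<\gamma^*$ there is a constant $C$, independent of the market and of $T$, such that $v\ge\gamma\bar A-C$. If $\gamma^*<\infty$, then $v\le\gamma^*\bar A+c$. Hence, uniformly over markets and horizons,*
$$v/\bar A\to\gamma^*\in[0,\infty]\qquad\text{as }\bar A\to\infty.$$

(ii) *If $\gamma^*<\infty$, then $\Gamma(\mu):=c+\gamma^*K(\mu)-V(\mu)\ge0$ whenever $K(\mu)<\infty$. With $\lambda_n=\lambda(\mu_n)$, every policy satisfies*
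$$\gamma^*\bar A+c-J\ \ge\ E\sum_{n=1}^N\Big[\Gamma(\mu_n)+\frac{\gamma^*}2\int_{\tau_{n-1}}^{\tau_n}\Big|\theta-\frac{\lambda_nh}{1+\lambda_nx}\Big|^2dt\Big].\tag{3.4}$$

(iii) *Repeating an optimal prospect gives $J\ge\gamma^*\bar A-o(\bar A)$, uniformly over markets. If $u_+$ is bounded and $T_\pm$ are Hölder continuous of order $\delta\in(0,1]$, the error is at most $C(1+\bar A)^{1-\delta}$.*

(iv) *If $c<c_0$ and $\bar A>0$, then $v=\infty$.*

To find the optimal prospects we need the investor to be more risk averse on gains than a Kelly investor.

**Assumption 3.1.** The function $U(y):=u_+(L(e^y-1))$ is strictly concave and continuously differentiable on $(0,\infty)$, with $U'(0+)=\infty$. There are $\beta_0\in(0,1)$ and $y_0>0$ such that $U(ty)\le t^{\beta_0}U(y)$ for $t\ge1$ and $y\ge y_0$.

The last requirement is the usual asymptotic elasticity condition, and it implies $U'(\infty)=0$. Let $\psi_{\bar p}$ be the concave envelope of $T_+$ on $[0,\bar p]$. Write $\psi=\psi_1$ and set
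$$I(\kappa):=\int_0^1\max_{y\ge0}\{U(y)\psi'(p)-\kappa y\}\,dp,\qquad\kappa>0.$$

**Theorem 3.3.** *Let Assumption 3.1 hold. Then $\gamma^*<\infty$ if and only if $I(1)<\infty$ and $c>c_0$. If in addition $c<u_+(\infty)$, an optimal prospect exists.*

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $\mu^*$ be an optimal prospect with stake $m$. There are numbers $0<\bar p\le q\le1$ and $0<\ell<L$ such that $\mu^*$ is the law of*
$$X^*=g(Z)\mathbf 1_{Z<\bar p}-\ell\,\mathbf 1_{\bar p\le Z<q}-L\,\mathbf 1_{Z\ge q},\tag{3.5}$$
*where $Z$ is uniform on $(0,1)$ and $g(p)$ is the unique positive root of*
$$(m+g)\,u_+'(g)=\frac{\gamma^*}{\psi_{\bar p}'(p)}.\tag{3.6}$$
*If $\bar p=1$, then $m=L$. If $\bar p<1$, then $E[m/(m+X^*)]=1$.*

When Assumption 3.1 holds and $0<\gamma^*<\infty$, these theorems give the following algorithm for an asymptotically optimal policy.

**Step 1.** Replace $\gamma^*$ in (3.6) by a parameter $\kappa>0$. Maximize $(V-c)/K$ over the prospects (3.5) with $0<K<\infty$. These are indexed by the five numbers $(m,\kappa,\bar p,q,\ell)$, with $m\ge L$. The maximum is $\gamma^*$.

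**Step 2.** Invest the stake of the maximizer in the growth-optimal portfolio.

**Step 3.** Close the account at the trailing stop, reset the reference point, and return to Step 2.

## 4 The Time Price of a Prospect

*Proof of Theorem 3.1.* All laws and expectations are conditional on $\mathcal F_\tau$, so $\mu$ and $\lambda$ may be treated as given.

(i) Fix $0\le l<1/L$ and put $\eta=lh/(1+lx)$. Itô's formula gives
$$\log(1+lx(t))=\int_\tau^t\eta'dW+A(t)-A(\tau)-\frac12\int_\tau^t|\theta-\eta|^2ds.$$
The left side is at least $\log(1-lL)$. Localizing and taking expectations therefore yields $E\int_\tau^{\tau'}|\theta-\eta|^2ds<\infty$. Since the duration is finite, $\eta$ is square integrable, and so
$$E[A(\tau')-A(\tau)]=\int\log(1+lx)\,\mu(dx)+\frac12E\int_\tau^{\tau'}|\theta-\eta|^2ds.\tag{4.1}$$
Taking $l=1/(2L)$ shows that $b(\mu)<\infty$. If $\lambda<1/L$, taking $l=\lambda$ proves (3.2).

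If $\lambda=1/L$, then $\mu$ has no atom at $-L$. The nonnegative local martingale $\rho(L+x)$ stays at zero once it gets there, so $x>-L$ throughout. Now let $l\uparrow1/L$ in (4.1) and apply Fatou's lemma.

(ii) Let $X$ have law $\mu$, and put $Y=1/(1+\lambda X)$ and $\bar y=EY$. By Lemma A.1(ii), $\bar y\le1$, and $\bar y<1$ is possible only if $m=L$. Put $R(t)=\rho(t)/\rho(\tau)$ and hold the portfolio (3.3), so that $x=m(1/R-1)$. We must stop $R$ with the law of $Y$.

By the Dambis–Dubins–Schwarz theorem, $R$ read on the clock $A-A(\tau)$ is a driftless geometric Brownian motion independent of $\mathcal F_\tau$. In particular $R(t)\to0$. First wait until $R=\bar y$. From then on, $\bar y-R$ is a time change of a Brownian motion started at $0$ and run until it reaches $\bar y$.

We use the theorem of Azéma and Yor (1979). Let $\nu$ be an integrable law with mean zero. Let $\Psi(z)$ be the mean of $\nu$ conditioned on $[z,\infty)$, with $\Psi(z)=z$ if this set is null. Stop a Brownian motion when its running maximum first is at least $\Psi$ of its current value. Then the stopped value has law $\nu$, and the stopped process is uniformly integrable.

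Apply this with $\nu$ the law of $\bar y-Y$. Since $\bar y-Y<\bar y$, uniform integrability implies that the rule stops before the level $\bar y$ is reached. It thus defines a finite stopping time $\tau'$ at which $R$ has the law of $Y$. Hence $x(\tau')$ has law $\mu$.

The loss limit is respected. The waiting phase is present only if $m=L$, and then $x>-L$. In the second phase $R$ is a uniformly integrable martingale, so $R\le\operatorname{esssup}Y$ and $x\ge\operatorname{essinf}X\ge-L$.

Let $S\le\tau'$ belong to a localizing sequence for $\int_\tau^\cdot\theta'dW$. As $R$ is a supermartingale, Jensen's inequality gives
$$E[A(S)-A(\tau)]=E[-\log R(S)]\le E[-\log R(\tau')]=K(\mu).$$
So the duration is at most $K(\mu)$, and it equals $K(\mu)$ by (i).

Finally, for any account with prospect $\mu$ and duration $K(\mu)$, inequality (3.2) forces $\lambda h=(1+\lambda x)\theta$ almost everywhere. Solving the resulting linear equation gives $1+\lambda x=1/R$, which is (3.3). *Q.E.D.*

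## 5 Splitting

We now split the market clock among the accounts. The only obstacle to repeating an efficient account is that the deadline may interrupt it.

**Lemma 5.1.** *Let $0<K(\mu)<\infty$. Suppose that $\mu$ dominates, in the first order, a prospect $\nu$ with $c<V(\nu)<\infty$. For $0<\varepsilon<V(\nu)-c$, repeating $\mu$ is a policy, and*
$$J\ \ge\ \frac{V(\nu)-c-\varepsilon}{K(\mu)}\,\bar A-C(\nu,\varepsilon).$$
*The constant depends neither on $\mu$ nor on the market. If $u_+$ is bounded and $T_\pm$ are $\delta$-Hölder, then $C(\nu,\varepsilon)\le C\varepsilon^{1-1/\delta}$.*

*Proof.* Let $\sigma_n$ be the closing times in the absence of a deadline, with $\sigma_0=0$. Then $\tau_n=\sigma_n\wedge T$, and $\{N\ge n\}=\{\sigma_{n-1}<T\}$ belongs to $\mathcal F_{\sigma_{n-1}}$.

By Section 4, the increment $\Delta_n=A(\sigma_n)-A(\sigma_{n-1})$ is independent of $\mathcal F_{\sigma_{n-1}}$ and has a fixed law with mean $K(\mu)$. For every $j$,
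$$E[\Delta_1\wedge1]\,E[N\wedge j]=E\sum_{n\le N\wedge j}(\Delta_n\wedge1)\le\bar A+1.$$
Hence $EN<\infty$, and Wald's identity gives
$$K(\mu)\,EN=EA(\sigma_N)\ge\bar A.$$

Let $p_n=P\{\sigma_n>T\mid\mathcal F_{\sigma_{n-1}}\}$. At most one account is interrupted, so $E\sum_{n\le N}p_n\le1$. Off an event of conditional probability $p_n$, the $n$-th gain coincides with a variable of conditional law $\mu$. Therefore $V(\mu_n)\ge V(\nu)-\omega(p_n)$, where
$$\omega(p):=\int_0^\infty\big[T_+(S_+)-T_+((S_+-p)^+)\big]dy+\int_0^{u_-(L)}\big[T_-((S_-+p)\wedge1)-T_-(S_-)\big]dy$$
and $S_\pm(y)=\nu\{x:u_\pm(x^\pm)>y\}$.

The function $\omega$ is bounded, and $\omega(0+)=0$ by dominated convergence. Thus $C(\nu,\varepsilon):=\sup_{0<p\le1}(\omega(p)-\varepsilon)^+/p$ is finite, and
$$J\ge(V(\nu)-c-\varepsilon)\,EN-C(\nu,\varepsilon).$$
In the Hölder case $\omega(p)\le Cp^\delta$, which gives the last assertion. *Q.E.D.*

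*Proof of Theorem 3.2.* We begin with (ii). If $K(\mu)>0$, then $\Gamma(\mu)\ge0$ by definition. If $K(\mu)=0$, translate $\mu$ upward until its mean is $\varepsilon>0$. By Lemma A.1(i) the translate has $K\le\varepsilon/L$, so $V(\mu)\le c+\gamma^*\varepsilon/L$. Letting $\varepsilon\downarrow0$ gives $\Gamma(\mu)\ge0$.

Let $d_n$ be the duration of the $n$-th account. Then $E\sum_{n\le N}d_n=\bar A$, and so
$$\gamma^*\bar A+c-J=E\sum_{n\le N}\big[c+\gamma^*d_n-V(\mu_n)\big].$$
Inserting (3.2) proves (3.4), and with it the upper bound in (i).

The lower bound in (i) is trivial for $\gamma\le0$. For $0<\gamma<\gamma^*$, choose $\mu$ with $(V(\mu)-c)/K(\mu)>\gamma$. Capping the gains at a high level does not increase $K$ and keeps the mean positive, and the capped values increase to $V(\mu)$. We may thus take $\mu$ bounded, and apply Lemma 5.1 with $\nu=\mu$ and small $\varepsilon$.

For (iii), apply the lemma with $\nu=\mu$ optimal and $\varepsilon$ arbitrarily small. In the Hölder case, take $\varepsilon$ to be a small multiple of $(1+\bar A)^{-\delta}$.

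For (iv), choose a bounded $\nu$ with nonpositive mean and $V(\nu)>c$. Let $\mu$ be its translate with mean $\varepsilon'>0$. Then $K(\mu)\le\varepsilon'/L$, so the bound in the lemma tends to infinity as $\varepsilon'\downarrow0$. *Q.E.D.*

## 6 Ill-Posedness and Existence

Assumption 3.1 is in force in Sections 6–8.

**Lemma 6.1.** *Suppose $I(1)<\infty$. For every prospect $\mu$ and every $\kappa>0$,*
$$V(\mu)\le I(\kappa)+\kappa\,(K(\mu)+\log2),\qquad I(\kappa)<\infty.\tag{6.1}$$
*For finite $a$, the set $\{K\le a\}$ is weakly compact and $V$ is continuous on it.*

*Proof.* Let $y$ be the decreasing rearrangement of $\log(1+X^+/L)$. Then $V_+(X^+)=\int U(y)\,dT_+$, and $\int y\,dp=b(\mu)\le K(\mu)+\log2$. So (6.1) follows from Lemma B.1. The bound on $b$ gives tightness, and $K$ is lower semicontinuous. This proves compactness.

Let $\mu_j\to\mu$ in $\{K\le a\}$. The rearrangements converge outside a countable set. The loss parts of $V$ converge by bounded convergence. So do the integrals $\int_{p_0}^1U(y_j)\,dT_+$ for $p_0>0$, because $y_j\le(a+\log2)/p_0$ there. Finally, Lemma B.1(i) gives
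$$\int_0^{p_0}U(y_j)\,dT_+\le\int_0^{p_0}\max_{y\ge0}\{U(y)\psi'(p)-\kappa y\}\,dp+\kappa(a+\log2).$$
This is uniformly small if first $\kappa$ and then $p_0$ is taken small. *Q.E.D.*

*Proof of Theorem 3.3.* Suppose that $I(1)<\infty$, $c>c_0$ and $\gamma^*>0$. Take prospects $\mu_j$ whose ratios $(V-c)/K$ tend to $\gamma^*$. By (6.1) with small $\kappa$, the numbers $K(\mu_j)$ are bounded. Along a subsequence,
$$\mu_j\to\mu,\qquad V(\mu_j)\to V(\mu),\qquad K(\mu_j)\to a\ge K(\mu).$$
Since $V(\mu)\ge c>c_0$, we have $K(\mu)>0$. Hence $\gamma^*=(V(\mu)-c)/a$ is finite, and $\mu$ attains it.

Conversely, let $\gamma^*<\infty$. A nonnegative prospect has $K=b$. So $\Gamma\ge0$ and Lemma B.1(ii) give $I(\kappa)\le c$ for $\kappa>\gamma^*$. Thus $I(1)<\infty$ by Lemma B.1(iii). The inequality $\Gamma\ge0$ also gives $c\ge c_0$. It remains to exclude $c=c_0$.

If $c=c_0=0$, sure gains give $\gamma^*\ge\sup_yU(y)/y=\infty$, a contradiction.

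If $c=c_0>0$, Lemma 6.1 provides $X$ with $EX\le0$ and $V(X)=c$. Adding a positive constant increases $V$ strictly, so $EX=0$. Also $X$ is not a.s. zero, so it lies in some interval $(0,M)$ with positive probability. Hence $V(X+\varepsilon)\ge c+c'\varepsilon$ for small $\varepsilon>0$, where $c'>0$.

For each $l\in(0,1/L)$ we have $E\log(1+lX)<0$, and this persists for $X+\varepsilon$ when $\varepsilon$ is small. By concavity in $l$, it follows that $\lambda(X+\varepsilon)\to0$. Therefore $K(X+\varepsilon)\le\lambda(X+\varepsilon)\,\varepsilon=o(\varepsilon)$, and again $\gamma^*=\infty$. *Q.E.D.*

## 7 Positive Part Problem

Let $\mu^*$ be optimal, and put $\lambda=\lambda(\mu^*)=1/m$ and $\bar p=\mu^*([0,\infty))>0$. By Theorem 3.2(ii), $\mu^*$ maximizes $V-\gamma^*K$ over $\{K<\infty\}$. This is not a concave problem, but its first-order condition on gains is that of a concave one.

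**Proposition 7.1.** *The decreasing rearrangement $g$ of $\mu^*$ is positive and satisfies (3.6) almost everywhere on $(0,\bar p)$.*

*Proof.* For $l\in[0,1/L]$ let $\phi_l(y)=\log(1+lm(e^y-1))$, $y\ge0$. Its derivative lies between $1$ and $lm$, and it is concave if $lm\ge1$. Hence
$$U_m(y):=u_+(m(e^y-1))=U(\phi_{1/L}(y))$$
is strictly concave, with $U_m'(0+)=\infty$ and $U_m'(\infty)=0$.

Put $y=\log(1+g/m)$ on $(0,\bar p)$. Let $\tilde y\ge0$ be bounded and nonincreasing. Obtain $\mu_\varepsilon$ from $\mu^*$ by replacing $y$ with $(1-\varepsilon)y+\varepsilon\tilde y$ and leaving the losses unchanged. Write $\Lambda_\varepsilon(l)=\int\log(1+lx)\,\mu_\varepsilon(dx)$. The bound on $\phi_l'$ gives
$$\Lambda_\varepsilon(l)=\Lambda_0(l)+\varepsilon\int_0^{\bar p}(\tilde y-y)\,dp+r_\varepsilon(l),\qquad|r_\varepsilon(l)|\le\varepsilon\,|lm-1|\int_0^{\bar p}|\tilde y-y|\,dp.$$

The perturbation of $\Lambda_0$ is uniformly $O(\varepsilon)$. So the maximizer of $\Lambda_\varepsilon$ tends to the unique maximizer $1/m$ of $\Lambda_0$, and consequently
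$$K(\mu_\varepsilon)\le K(\mu^*)+\varepsilon\int_0^{\bar p}(\tilde y-y)\,dp+o(\varepsilon).$$

Let $F(y)=\int_0^{\bar p}U_m(y)\,dT_+-\gamma^*\int_0^{\bar p}y\,dp$. Optimality of $\mu^*$ and concavity of $U_m$ give
$$0\ge\varepsilon\,\big(F(\tilde y)-F(y)\big)-o(\varepsilon).$$
Thus $F(y)\ge F(\tilde y)$ for every $\tilde y$. Since $F(y)$ is finite, Lemma B.1(ii) shows that $U_m'(y)=\gamma^*/\psi_{\bar p}'$ almost everywhere. This is (3.6). *Q.E.D.*

## 8 Negative Part Problem

### 8.1 The number of loss levels

Let $X$ have law $\mu^*$ and put $Y=m/(m+X)$. Then $K(X)=E[-\log Y]$, and Lemma A.1(ii) gives $EY\le1$ and $E[Y(X+L)]=L$.

**Proposition 8.1.** *The restriction of $\mu^*$ to $(-L,0)$ is carried by at most one point. If $EY<1$, then $X\ge0$ a.s.*

*Proof.* Suppose that the support of $X^-$ contains two points of $(0,L)$. Take tent functions around them with disjoint supports in $(0,L)$. A suitable linear combination $\varphi$ satisfies $E[Y\varphi(X^-)]=0$, while $\varphi(X^-)$ is not a.s. zero. For small $\varepsilon>0$, both maps $z\mapsto z\pm\varepsilon\varphi(z)$ are increasing bijections of $[0,L]$. Define
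$$X_{1}=X+\varepsilon\varphi(X^-),\qquad X_2=X-\varepsilon\varphi(X^-).$$
Ranks are preserved, so concavity of $u_-$ gives $V(X_1)+V(X_2)\ge2V(X)$.

We also have $E[Y(X_i+L)]=L$, so $K(X_i)\le K(X)$ by Lemma A.1(iii). Equality would force $\lambda(X_i)X_i=\lambda X$ a.s. The two variables agree on $\{X>0\}$, so this would give $\lambda(X_i)=\lambda$ and then $X_i=X$, which is false. Hence $K(X_i)<K(X)$ for both $i$. One of the $X_i$ therefore has a larger value of $V-\gamma^*K$ than $X$, a contradiction.

Now let $EY<1$. Then $m=L$, and there is no atom at $-L$. Suppose there is an atom at $-\ell\in(-L,0)$, and move it to $-\ell\pm\varepsilon$ to obtain $X_1$ and $X_2$. For small $\varepsilon$ we still have $E[L/(L+X_i)]\le1$. Lemma A.1(iii), applied with $L/(L+X_i)$ in place of $Y$, shows that $K(X_i)=E\log(1+X_i/L)$. Thus $K(X_1)+K(X_2)<2K(X)$, while $V(X_1)+V(X_2)\ge2V(X)$. This is again a contradiction. *Q.E.D.*

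*Proof of Theorem 3.4.* Combine Propositions 7.1 and 8.1. If $\bar p=1$, the integral in (3.1) increases with $l$, so $m=L$. *Q.E.D.*

### 8.2 Whether losses are taken

Without a deadline, an investor can always wait until her account shows a gain. Accepting a rare loss saves time, but it introduces an overweighted event and destroys the certainty of a gain. The total weight involved is
$$D(p):=T_-(p)+1-T_+(1-p).$$

**Theorem 8.1.** *Let Assumption 3.1 hold, with $I(1)<\infty$ and $0<c<u_+(\infty)$. Let $\gamma_0$ be the unique root of $I(\gamma_0)=c$.*

(i) *If $\liminf_{p\downarrow0}D(p)/(p\log(1/p))=0$, then every optimal prospect takes a loss with positive probability.*

(ii) *Suppose that $D(p)/(p\log(1/p))\to\infty$ as $p\downarrow0$. Suppose also that, for some $w>0$, both $T_-(p)$ and $1-T_+(1-p)$ are at least $wp$ on $[0,1]$. Replace $u_-$ by $ku_-$. For all large $k$ we have $\gamma^*=\gamma_0$, and the only optimal prospect is (3.5) with $\bar p=1$ and $m=L$.*

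Part (i) covers undistorted probabilities, however large the loss aversion. Part (ii) covers the reversed S-shaped distortions of Tversky and Kahneman.

*Proof.* (i) Suppose that an optimal $X$ is nonnegative. Put $Y=L/(L+X)$ and $s=1-EY>0$. On an event of probability $p\le1/2$ on which $X$ takes its lowest values, replace $X$ by $-L$ and $Y$ by $s/p$.

The new pair satisfies the hypotheses of Lemma A.1(iii). Since $-\log Y\ge0$, the growth rate falls by at least $p\log(s/p)$. The value falls by at most $CD(p)$, where $C$ is the larger of $u_-(L)$ and the utility of a median of $X$. Hence $V-\gamma^*K$ increases for a suitable small $p$, a contradiction.

(ii) Write the criterion as $V_+-kV_-$. Let $X$ satisfy $K(X)<\infty$ and
$$V_+(X^+)-kV_-(X^-)-\gamma_0K(X)\ge c.\tag{8.1}$$
By (6.1) with $\kappa=\gamma_0/2$, the number $b=b(X)$ is at most a constant $b_0$ independent of $k$. Put $p=P\{X^->L/2\}$ and $z=EX^-/L$, so that $p\le2z$. We make three estimates.

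First, take $l=(1-p)/L$ in (3.1). Treating separately gains, losses up to $L/2$, and larger losses gives
$$K(X)\ge(1-p)b-2z-p\log(1/p).$$

Second, the assumptions on $T_-$ and $u_-$ give
$$V_-(X^-)\ge u_-(L/2)\,T_-(p),\qquad V_-(X^-)\ge w\,u_-(L)\,z.$$

Third, let $P_t=P\{\log(1+X^+/L)>t\}\le1-p$. Then
$$V_+(X^+)-\gamma_0b=\int_0^\infty\big[U'(t)T_+(P_t)-\gamma_0P_t\big]dt.$$
Choose $y_1>0$ with $wU'(y_1)\ge2\gamma_0$, and put $a_1=U(y_1)/2$. Replacing $\log(1+X^+/L)$ by its maximum with $y_1$ increases the last expression by
$$\int_0^{y_1}\big[U'(t)(1-T_+(P_t))-\gamma_0(1-P_t)\big]dt\ \ge\ a_1\big(1-T_+(1-p)\big).$$
The increased expression is at most $I(\gamma_0)=c$. Hence
$$V_+(X^+)-\gamma_0b\le c-a_1\big(1-T_+(1-p)\big).$$

Insert the three estimates in (8.1). For $k\ge2a_1/u_-(L/2)$ we obtain
$$0\le-a_1D(p)-\tfrac k2\,w\,u_-(L)\,z+\gamma_0\big(pb_0+2z+p\log(1/p)\big).$$
By hypothesis, $\gamma_0p\log(1/p)\le a_1D(p)+Cp$ on $[0,1]$ for some $C$. The right side is therefore at most $(C'-\frac k2wu_-(L))z$, with $C'$ independent of $k$ and $X$.

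For large $k$ this forces $z=0$. Then $K=b$, and Lemma B.1 shows that (8.1) holds for exactly one prospect, namely the stated one, and holds with equality. *Q.E.D.*

## 9 Two Examples with Power Utility Functions

### 9.1 A power of the logarithmic return

Let $u_+(x)=(\log(1+x/L))^\alpha$ with $0<\alpha<1$. Then $U(y)=y^\alpha$, and
$$I(\kappa)=(1-\alpha)(\alpha/\kappa)^{\alpha/(1-\alpha)}H,\qquad H:=\int_0^1\psi'(p)^{1/(1-\alpha)}dp.$$
Thus $\gamma^*<\infty$ exactly when $H<\infty$ and $c>c_0$. In the case of Theorem 8.1(ii), the solution is in closed form:
$$\gamma^*=\alpha\Big(\frac{(1-\alpha)H}{c}\Big)^{(1-\alpha)/\alpha},\qquad\log\Big(1+\frac{X^*}L\Big)=\Big(\frac c{(1-\alpha)H}\Big)^{1/\alpha}\psi'(Z)^{1/(1-\alpha)}.$$
If $|\theta|$ is constant, the efficient account has expected life
$$\frac{2K(X^*)}{|\theta|^2}=\frac{2H}{|\theta|^2}\Big(\frac c{(1-\alpha)H}\Big)^{1/\alpha}.$$
The evaluation period is here an output of the model. It is inversely proportional to the squared Sharpe ratio.

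### 9.2 A power of the monetary gain

If $u_+(x)=x^\alpha$, as in the example of Jin and Zhou, large sure gains show that $\gamma^*=\infty$. The value then grows faster than linearly. Let $v_1$ be the value of (2.1) when no reset is allowed.

**Theorem 9.1.** *Let $\theta$ be deterministic, $u_+(x)=x^\alpha$ and $c>c_0$. Suppose that $T_+$ is Hölder continuous of order $\delta$, where $0<\alpha<\delta\le1$, and that $T_+(p)\ge wp^\delta$ for some $w>0$. Then, as $\bar A\to\infty$,*
$$\frac{\log v_1}{\bar A}\to\kappa_1:=\frac{\alpha\delta}{\delta-\alpha},\qquad\frac{\log v}{\bar A}\to\frac{\kappa_1}{\delta-\alpha}.$$

*Proof.* Constants $C$ do not depend on $\bar A$.

*Upper bounds.* Fix $r>\alpha/(\delta-\alpha)$ and put $\beta=r/(1+r)$, so that $\beta\delta>\alpha$. Consider one account, conditionally on its opening, with gain $X$ and $R=\rho/\rho(\tau)$. Both $R(L+x)$ and $R^{-r}e^{-r(r+1)(A-A(\tau))}$ are supermartingales. For $z>0$ and any event $G\subset\{X>z\}$, Hölder's inequality gives
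$$P(G)\le(L/z)^\beta\,\big(E[R(\tau')^{-r}\mathbf 1_G]\big)^{1-\beta}.\tag{9.1}$$

Suppose first that the account uses at most $a_0\le1$ units of market time. Then $K(X)\le a_0$ and $P\{X>z\}\le Cz^{-\beta}$. Since $\beta\delta>\alpha$, the prospects with this tail bound form a compact set on which $V$ is continuous. Every limit point as $a_0\downarrow0$ has $K=0$. We may thus fix $a_0>0$ and $\eta>0$ such that all these accounts have $V\le c-2\eta$.

For a general account, let $S=\inf\{t:A(t)-A(\tau)>a_0\}$, $G_0=\{\tau'>S\}$ and $p=P(G_0)$. Off $G_0$, the gain $X$ equals $x(\tau'\wedge S)$. Hölder continuity of $T_+$ and uniform continuity of $T_-$ give
$$V(X)\le c-\eta+Cp+C\int_0^\infty P(\{X>z\}\cap G_0)^\delta\,d(z^\alpha).$$

Assume $p>0$, the other case being trivial. Since $R(S)$ is lognormal, for each small $\varepsilon>0$ we have
$$E[R(\tau')^{-r}\mathbf 1_{G_0}]\le Ce^{r(r+1)\bar A}p^{1-\varepsilon}.$$
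By (9.1),
$$P(\{X>z\}\cap G_0)\le p\min\{1,(z_0/z)^\beta\},\qquad z_0=Ce^{(1+r)\bar A}p^{-1-\varepsilon/r}.$$
The integral above is therefore at most $Cp^\delta z_0^\alpha$. With $\chi=\delta-\alpha-\alpha\varepsilon/r\in(0,1)$, Young's inequality yields
$$V(X)-c\ \le\ Ce^{\alpha(1+r)\bar A}p^\chi+Cp-\eta\ \le\ Cp\,e^{\alpha(1+r)\bar A/\chi}.$$

The first inequality bounds $v_1$. In any policy, at most $\bar A/a_0$ accounts use more than $a_0$ units of market time. So the second inequality gives $v\le c+C\bar Ae^{\alpha(1+r)\bar A/\chi}$. Letting $\varepsilon\downarrow0$ and $r\downarrow\alpha/(\delta-\alpha)$ proves both upper bounds.

*Lower bounds.* Put $s=\sqrt{2(\bar A-5)}$ and $\zeta=s\alpha/(\delta-\alpha)$, and let $\Phi$ be the standard normal distribution function. Since $\theta$ is deterministic, binary options on $\rho$ can be replicated. Over $\bar A-5$ units of market time, such an option turns an amount $M$ into $M/\Phi(-\zeta-s)$ with probability $\Phi(-\zeta)$, and into zero otherwise. Moreover,
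$$Q:=\Phi(-\zeta)^\delta\,\Phi(-\zeta-s)^{-\alpha}=e^{(\kappa_1+o(1))\bar A}.$$
Taking $M=L$ gives the lower bound for $v_1$.

For $v$, let $\nu_p$ be the prospect that gains $2L/p$ with probability $p$ and loses $L$ otherwise. Apply Lemma A.1(iii) with $Y=1/3$ on the gain and $Y=1$ on the loss. This gives $K(\nu_p)\le p\log3\le2p$. By Markov's inequality, the efficient account for $\nu_p$ wins within 4 units of market time with probability at least $p/2$.

An *attempt* runs this account for at most 4 units. After a win, it keeps the account open and puts $2L/p$ into the binary option. An attempt begun while $A\le1$ ends by $T$, and its value is at least $c'p^{\delta-\alpha}Q-u_-(L)$ for a constant $c'>0$. Choose $p$ so that this equals $c+1$. Then
$$\log(1/p)=(\kappa_1+o(1))\,\bar A/(\delta-\alpha).$$

Make up to $n=\lfloor1/(8p)\rfloor$ attempts, continuing while all have lost and $A\le1$. Afterwards stay idle until $T$. All $n$ attempts are made with probability at least $1-np-2np\ge1/2$. Each attempt contributes at least $1$ net of its cost, so $v\ge n/2$. *Q.E.D.*

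## 10 How the Choice of Dates Affects Risky Allocation

In the well-posed power example of Jin and Zhou, an investor who starts at her reference point holds no stock. With chosen dates and $c<u_+(\infty)$, by contrast,
$$\gamma^*\ge\sup_{x>0}\frac{u_+(x)-c}{\log(1+x/L)}>0,$$
whatever the loss aversion and the distortions. An efficient account has exposure $h=(m+x)\theta$ with $m\ge L$. This is at least the exposure of a Kelly investor with capital $L+x$. It contains no hedging demand, even when the market coefficients are random.

Every nearly optimal policy must behave in approximately this way.

**Proposition 10.1.** *Let $0<\gamma^*<\infty$. Consider any sequence of markets and policies with $\bar A\to\infty$ and $J/\bar A\to\gamma^*$. Then*
$$E\sum_{n\le N}\int_{\tau_{n-1}}^{\tau_n}\Big|\theta-\frac{\lambda_nh}{1+\lambda_nx}\Big|^2dt=o\Big(E\int_0^T|\theta|^2dt\Big).$$
*Under Assumption 3.1, the expected number of accounts whose prospects lie outside a given weak neighborhood of the set of optimal prospects is $o(\bar A)$.*

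*Proof.* The first claim follows from (3.4). By Lemma 6.1, the set $\{\Gamma\le1\}$ is compact and $\Gamma$ is lower semicontinuous on it. Since $c>c_0$, the zeros of $\Gamma$ are exactly the optimal prospects. So $\Gamma$ is bounded away from zero outside any neighborhood of them, and (3.4) gives the second claim. *Q.E.D.*

No fixed calendar, however well chosen, reaches the rate $\gamma^*$.

**Proposition 10.2.** *Let Assumption 3.1 hold and $0<\gamma^*<\infty$. There is $\gamma'<\gamma^*$ such that $J\le\gamma'\bar A+c$ whenever $\theta$ and the dates $\tau_n$ are deterministic.*

*Proof.* For an account using a deterministic market time $a$, the variable $Y=\rho(\tau')/\rho(\tau)$ is lognormal, with
$$EY=1,\qquad E[-\log Y]=a,\qquad E[Y(X+L)]\le L.$$
If no $\gamma'$ exists, there are such triples $(X_j,Y_j,a_j)$ with $V(X_j)-c>(\gamma^*-1/j)a_j$. Since $K(X_j)\le a_j$, inequality (6.1) bounds the $a_j$.

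Pass to a joint limit in law $(X,Y,a)$. Then $V(X)\ge c+\gamma^*a$ and $K(X)\le a$. Hence $X$ is optimal and $K(X)=a>0$. Fatou's lemma preserves the inequality $E[Y(X+L)]\le L$, so the equality case of Lemma A.1(iii) gives $1+\lambda(X)X=1/Y$. Thus $X$ takes losses with positive probability and has no atom. This contradicts Proposition 8.1. *Q.E.D.*

## 11 Concluding Remarks

When $0<\gamma^*<\infty$, letting the investor reset her reference point separates the behavioral portfolio problem into two parts. The market determines which portfolio she holds and how fast her accounts mature. Her preferences determine how much she stakes and when she closes. The separation does not require a complete market.

There are three limitations. Theorem 3.1 is exact, but with a hard deadline we have obtained bounds and asymptotically optimal policies, not an exact optimizer for each $T$. The construction uses continuous prices, since jumps could overshoot the stop. Finally, we have studied full resets with commitment between them. Partial adjustment of the reference point would need a different analysis.

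## Appendix

### A The Kelly Growth Rate

**Lemma A.1.** *Let $X\ge-L$ have law $\mu$.*

(i) *We have $b(\mu)-\log2\le K(\mu)\le b(\mu)$, and $K$ is weakly lower semicontinuous. Also $K(\mu)=0$ if and only if $EX\le0$. If $0<K(\mu)<\infty$, the maximizer $\lambda$ in (3.1) is unique and $K(\mu)\le\lambda EX$.*

(ii) *If $0<K(\mu)<\infty$, then $Y=1/(1+\lambda X)$ satisfies $EY\le1$, with equality if $\lambda<1/L$. Moreover $E[Y(X+L)]=L$.*

(iii) *Let $K(\mu)<\infty$, and let $Y>0$ be any random variable with $EY\le1$ and $E[Y(X+L)]\le L$. Then $K(\mu)\le E[-\log Y]$. Equality implies $Y(1+\lambda(\mu)X)=1$ a.s.*

*Proof.* (i) Write $\Lambda(l)=E\log(1+lX)$. The upper bound is clear, and the lower bound follows from $l=1/(2L)$.

If $b(\mu)<\infty$, then $\Lambda$ is concave and continuous from $[0,1/L]$ to $[-\infty,\infty)$. It is strictly concave unless $X=0$, and $\Lambda'(0+)=EX$. This gives the assertions about zeros and maximizers. The bound $K\le\lambda EX$ follows from $\log(1+z)\le z$.

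In all cases $K=\sup_{l<1/L}\Lambda(l)$. This is a supremum of integrals of continuous functions bounded below, so it is lower semicontinuous.

(ii) On $(0,1/L)$ we have $l\Lambda'(l)=1-E[1/(1+lX)]$. An interior maximizer thus gives $EY=1$. If $\lambda=1/L$, then $\Lambda'\ge0$, and Fatou's lemma gives $EY\le1$. In both cases
$$E[Y(X+L)]=(1-EY)/\lambda+L\,EY=L.$$

(iii) With $\lambda=\lambda(\mu)$, put $Z=Y(1+\lambda X)$. Then
$$EZ=(1-\lambda L)EY+\lambda E[Y(X+L)]\le1.$$
Now use $\log Z\le Z-1$, where equality holds only at $Z=1$. *Q.E.D.*

### B A Choquet Maximization Problem

Parts (i) and (ii) below are the concave envelope method of Xia and Zhou (2016) and Xu (2016), in the form we need.

Let $\tilde U$ be increasing, strictly concave and continuous on $\mathbb R_+$, and continuously differentiable on $(0,\infty)$. Assume $\tilde U(0)=0$, $\tilde U'(0+)=\infty$ and $\tilde U'(\infty)=0$. For $\kappa>0$ and an integrable, nonincreasing $y\ge0$ on $(0,\bar p)$, put
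$$F(y)=\int_0^{\bar p}\tilde U(y)\,dT_+-\kappa\int_0^{\bar p}y\,dp.$$
Define also
$$\hat y=(\tilde U')^{-1}(\kappa/\psi_{\bar p}'),\qquad\hat F=\int_0^{\bar p}\big[\tilde U(\hat y)\psi'_{\bar p}-\kappa\hat y\big]dp.$$
Here $\psi_{\bar p}'>0$ on $(0,\bar p)$, because $T_+$ is strictly increasing.

**Lemma B.1.**

(i) *For nonincreasing $f\ge0$, we have $\int_0^{\bar p}f\,dT_+\le\int_0^{\bar p}f\psi_{\bar p}'\,dp$. Equality holds if $f$ is constant on each component of $\{\psi_{\bar p}>T_+\}$.*

(ii) *Always $F(y)\le\hat F$, and $\hat F$ is the supremum of $F$ over bounded $y$. If $F(y)=\hat F<\infty$, then $y=\hat y$ a.e.*

(iii) *Let Assumption 3.1 hold, with $\tilde U=U$ and $\bar p=1$, so that $\hat F=I(\kappa)$. If $I$ is finite at one point, it is finite on $(0,\infty)$. It then decreases continuously and strictly from $u_+(\infty)$ to $0$, and $\hat y$ is integrable with $F(\hat y)=I(\kappa)$.*

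*Proof.* (i) Let $p_z$ be the length of the interval $\{f>z\}$. The two integrals equal $\int_0^\infty T_+(p_z)\,dz$ and $\int_0^\infty\psi_{\bar p}(p_z)\,dz$. Under the stated condition, no $p_z$ lies in $\{\psi_{\bar p}>T_+\}$.

(ii) By (i), $F(y)\le\int[\tilde U(y)\psi'_{\bar p}-\kappa y]\,dp$. The integrand is maximized pointwise only by $\hat y$. This proves the bound and the equality statement. For a constant $M$, the function $\hat y\wedge M$ is nonincreasing and is constant on each component. Hence $F(\hat y\wedge M)\uparrow\hat F$ by monotone convergence.

(iii) For $t\ge1$ and all $y\ge0$ we have $U(ty)\le t^{\beta_0}(U(y)+U(y_0))$. Since $\int\psi'dp=1$, it follows that
$$I(\kappa t^{\beta_0-1})\le t^{\beta_0}\big(I(\kappa)+U(y_0)\big).$$
Together with monotonicity, this proves finiteness everywhere. The function $I$ is convex, hence continuous, and it is strictly decreasing because $\hat y>0$. Its limits follow from monotone and dominated convergence.

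Finally, $U(\hat y)\psi'\ge\kappa\hat y$, so $\frac\kappa2\int\hat y\,dp\le I(\kappa/2)<\infty$. Part (i) then gives $F(\hat y)=I(\kappa)$. *Q.E.D.*
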